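# Counters or Sketches: A Near-Tight Memory–Sample Trade-off for Learning Influence Probabilities from Stationary Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The STRIP algorithms learn the influence probabilities of a social network by keeping a counter on each arc or a sketch at each user. When neither fits in memory, they restrict attention to the most active users. A stationary stream offers another option, which is to keep all the users and listen for longer. We ask how much longer.

We answer this for one-pass algorithms on independent, identically distributed actions that arrive one after another, when the graph and the users' activity rates are known. The task is to output a $(1\pm\varepsilon)$-approximation of every influence probability that is at least $p$. We assume that $\varepsilon\le 1/4$, that the parameters are polynomially bounded, and that the rates at the two ends of an arc are within a factor $1/(16p)$.

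Let $\kappa$ be the length of the shortest precomputed schedule that visits all arcs by moving counters and sketches around the graph within the memory budget. Given at least polylogarithmic memory, $\tilde O(\kappa)$ actions suffice. Our main result is that, for every such graph and activity profile and every fixed $\eta>0$, any algorithm needs $\tilde\Omega(\kappa^{1-\eta})$ actions. We derive explicit trade-offs for sparse graphs with uniform activity and for dense graphs with Zipfian activity.

**Categories and Subject Descriptors:** H.2.8 [Database Management]: Database Applications – *Data Mining*

**Keywords:** Social influence, Streaming, Memory–sample trade-offs, Lower bounds.

## 1. INTRODUCTION

A social platform has limited memory, but its users keep producing data. If their behavior is stable, an influence probability that we had no room to measure today can be measured tomorrow. A shortage of memory then causes a delay, and we would like to know how long that delay must be.

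Kutzkov, Bifet, Bonchi and Gionis [9] give two ways of spending memory on influence probabilities. One counts the propagations along each arc. The other keeps, for each user, a sample of about

$$k=\frac{1}{\varepsilon^2p}$$

timestamped actions. A sample is more expensive than a counter, but it serves all arcs between sampled users. They also prove that worst-case streams require $\Omega(n)$ bits for $n$ users, and their sublinear-space algorithm treats only the most active users. Their experimental streams, however, are stationary: new items are drawn one after another from a fixed cascade model.

On such a stream, we can place counters and sketches on part of the graph, wait, output the estimates, and move on. It is not clear that this is a good use of memory. An algorithm could merge many users into one linear sketch, drop unpromising arcs early, or follow groups that have just acted together. Indeed, one stored cascade on $M$ users can change the odds on order $M^2$ arcs by a constant factor. We show that, in the worst case over sources, no such strategy gains a polynomial factor on any graph.

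**Paper contributions and roadmap.** All results are for the model of Section 3. It has one pass over independent actions, a known graph and known activity rates, write-only output, $\varepsilon\le1/4$, polynomially bounded parameters, and adjacent rates within a factor $1/(16p)$.

- We define a covering parameter $\kappa(M)$, the length of the shortest schedule of counters and sketches with budget $M$. For $M$ at least a suitable multiple of $\log^2 n$, an algorithm that is given the schedule learns with $M$ bits and $\tilde O(\kappa(M))$ actions (Section 4).
- We prove that every $M$-bit algorithm needs $\tilde\Omega(\kappa(M)^{1-\eta})$ actions, for every fixed $\eta>0$ (Section 5). The bound holds separately for each graph and each activity profile. The proof extracts a schedule from an arbitrary algorithm.
- We evaluate $\kappa$ in two cases (Section 6). On sparse graphs with uniform activity, counters alone are nearly optimal. On dense graphs with Zipfian activity, $\kappa$ falls like $1/M$ up to $M=k^2$, and then like $1/M^2$ until memory stops being a constraint.

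Section 2 reviews earlier work, and Section 7 lists what remains open. The paper is theoretical and reports no experiments.

## 2. BACKGROUND AND RELATED WORK

**Learning influence probabilities.** We use the Jaccard definition of Goyal et al. [8]. The counters and sketches are those of [9], and our upper bound only schedules them. The number of cascades needed to infer a network without a memory constraint is studied in [1, 11].

**Memory–sample trade-offs.** The closest result is due to Dagan and Shamir [5], building on [3, 13]. They consider finding which of $m$ given parities of a random bit vector has bias $\rho$. They show that the product of samples, memory and passes is $\tilde\Omega(m/\rho^2)$ when $\rho$ is below roughly $m^{-3}$, with a somewhat weaker requirement for complete families. Thus counters are optimal for very weak signals. They observe that storing raw samples does better for stronger signals, and leave the precise regimes open.

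Garg et al. [6] prove multi-pass bounds for several planted structures that are nearly tight at logarithmic memory. Lovett and Zhang [10] treat the detection of a single over-represented item.

Unlike these works, we consider only one pass, and our bound loses a factor $\kappa^\eta$. In exchange, it covers signals up to constant strength, rare propagations, unequal activities and all memory sizes. We know of no earlier result that determines the trade-off for an arbitrary graph outside the weak-signal regime.

**Techniques.** Discarding the computation paths on which memory has learned too much is due to Raz [12]; see also [7]. The recent preprint [15] truncates the likelihood ratio of the memory state step by step. Measuring what a streaming algorithm retains over many time scales appears in work on the coin problem [4]. Our argument truncates along a tree of time blocks and tolerates a bounded number of informative children in each block. This reduces the problem to a second-moment bound for a single message.

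## 3. PRELIMINARIES

Let $G=(V,E)$ be a directed graph without loops, with $n\ge4$ users and $m\ge1$ arcs. A *cascade* is a possibly empty set of users, with a time $t_u$ for each of them. A *source* is a distribution on cascades.

Actions $1,2,\dots$ are independent draws from the source. Action $i$ is presented as its triples $(u,i,t_u)$, followed by an end marker, before action $i+1$ begins. The *activity* $\alpha_u$ is the probability that $u$ performs an action, and $\alpha(R)=\sum_{u\in R}\alpha_u$. For a positive integer $\tau$, the influence probability of an arc is

$$p_{uv}=\frac{\Pr[u\text{ and }v\text{ perform the action, and }0<t_v-t_u\le\tau]}{\Pr[u\text{ or }v\text{ performs the action}]}.$$

This is the almost sure limit of the ratio estimated in [9].

**Assumptions.** Throughout, $k=1/(\varepsilon^2p)$ and $c$ is a fixed constant.

- **(A1)** $\varepsilon\le1/4$. The numbers $\tau$, $1/\varepsilon$, $1/p$ and $1/\alpha_u$ are at most $n^c$. Times, measured from the start of an action, are integers in $[0,n^{2c}]$.
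- **(A2)** Every arc satisfies $\min(\alpha_u,\alpha_v)\ge16p\max(\alpha_u,\alpha_v)$.

An arc whose activity ratio is below $p$ has $p_{uv}<p$ under every source and can be deleted. So (A2) really excludes only ratios between $p$ and $16p$. It implies $p\le1/16$. The notations $\tilde O$ and $\tilde\Omega$ hide a fixed power of $\log n$, and constants depending on $c$ and, in Section 5, on $\eta$.

**Algorithms.** An algorithm knows $G$, the activities, $\varepsilon$, $p$ and $\tau$. It may use read-only tables computed from them. It makes one pass with $M\ge1$ bits of working memory, and may send estimates to a write-only output at any time.

It *learns in $T$ actions* if the following holds for every source with the given activities. With probability at least $2/3$, every arc with $p_{uv}\ge p$ has received an estimate by the end of action $T$, and all estimates for such arcs lie in $(1\pm\varepsilon)p_{uv}$. Let $T^*(M)$ be the least achievable $T\ge1$.

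**Martingale inequalities.** We use two standard tools. Matrix norms are operator norms.

FACT 1. *Let $A_1,\dots,A_\ell$ be an adapted sequence of positive semidefinite $d\times d$ matrices. Suppose that always $\|A_i\|\le\rho$ and $\|\sum_i\mathbb E[A_i\mid\text{past}]\|\le\mu$. Then for $y>0$,*

$$\Pr\Big[\big\|\textstyle\sum_iA_i\big\|\ge2\mu+3\rho y\Big]\le de^{-y}.$$

The centered sum has predictable variation at most $\rho\mu$. The matrix Freedman inequality [14] bounds the probability of an upward deviation $x$ by $d\exp(-x^2/(2\rho\mu+2\rho x/3))$. Taking $x=\mu+3\rho y$ gives the fact.

FACT 2 (Bercu and Touati [2]). *Bounded real martingale differences $x_j$ satisfy*

$$\mathbb E\exp\Big(\sum_jx_j-\frac12\sum_j\big(x_j^2+\mathbb E[x_j^2\mid\text{past}]\big)\Big)\le1.$$

**Programs.** A deterministic *program* reads independent samples $X^1,X^2,\dots$ and passes through states $S_i=\varphi_i(S_{i-1},X^i)$, with $S_0$ fixed. For an interval $I$ of indices, $\mathbb E_I$ denotes expectation conditional on the two states at the start and end of $I$.

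FACT 3. *Split an interval into consecutive parts and condition on the states at all their boundaries. Then the samples in different parts are independent. Those in a part $J$ have the same law as when we condition only on the two boundary states of $J$.*

The reason is that the conditioning event is a product: it places one constraint on the samples before the interval and one on the samples of each part.

## 4. COUNTERS AND SKETCHES

### 4.1 Schedules

Call an arc $(u,v)$ *$\ell$-ripe* if $\ell\max(\alpha_u,\alpha_v)\ge k$. By (A2), each endpoint $u$ of such an arc satisfies

$$\ell\alpha_u\ge16pk\ge1.\tag{1}$$

A *round* with budget $M$ consists of an integer length $\ell$, a set $C$ of counted arcs and a set $R$ of recorded users, such that

$$|C|\le M\qquad\text{and}\qquad \ell\,\alpha(R)\le M.$$

It *covers* the $\ell$-ripe arcs that belong to $C$ or have both ends in $R$. A *schedule* is a list of rounds, and its length is the sum of their lengths. We define **$\kappa(M)$ as the minimum length of a schedule that covers $E$.** Using one round per arc shows that $\kappa(M)\le n^{O(1)}$.

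LEMMA 1. *Let $D$ be a set of $\ell$-ripe arcs, each of which belongs to $C$ or has both ends in $R$. If $|C|\le xM$ and $\ell\alpha(R)\le yM$, then $O(1+x+y^2)$ rounds of length $\ell$ and budget $M$ cover $D$.*

PROOF. Remove from $R$ the users that meet no arc of $D$. By (1), $|R|\le yM$. Give user $u$ the weight $\ell\alpha_u$.

At most $4y$ users have weight above $M/4$, and they meet at most $8y^2M$ arcs inside $R$. Counters cover these arcs and $C$ in $\lceil x+8y^2\rceil$ rounds.

Pack the other users into groups of weight at most $M/2$, all but one of weight above $M/4$. There are at most $4y+1$ groups. Use one round to record each pair of groups, allowing the two to be equal. □

### 4.2 The algorithm

Algorithm 1 runs a schedule, stretching each round by $\lambda=\lceil36\ln n\rceil$. The sketch of a recorded user is the list of that user's triples in the round. Because actions are independent, their arrival order takes the place of the min-wise hash function of [9].

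```
Algorithm 1: SCHEDULED COUNTERS AND SKETCHES
Input: stream, read-only schedule
for each round (ℓ, C, R) do
    for each of the next λℓ actions do
        note the times of the endpoints of the arcs in C
        store the triples of the users in R
            (abort if more than 2λM are stored)
        at the end marker, for each (u,v) in C do
            if u or v acted then either(u,v)++
            if 0 < t_v − t_u ≤ τ then prop(u,v)++
    for each arc (u,v) covered by the round do
        if (u,v) is not in C then
            compute both counts from the stored triples
        output prop(u,v) / either(u,v)
    clear the counters and the triples
```

THEOREM 1. *Assume (A1) and (A2). Given an optimal schedule with budget $M$, Algorithm 1 uses $O(M\log^2n)$ bits and $O(\kappa(M)\log n)$ actions, and succeeds with probability at least $1-1/n$. Hence $T^*(M)=\tilde O(\kappa(M))$ whenever $M$ exceeds a suitable multiple of $\log^2n$.*

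PROOF. We may assume that there are at most $m$ rounds, and that every recorded user meets an arc covered by the round. Then $|R|\le M$ by (1).

The number of triples stored in a round is a sum of independent variables in $[0,M]$, one per action, with total mean at most $\lambda M$. By the Chernoff bound, the round aborts with probability at most $e^{-\lambda/3}$. Each triple, time and counter takes $O(\log n)$ bits, which gives the space bound.

Consider a covered arc with $p_{uv}\ge p$. Let $N$ be the number of actions in the round performed by $u$ or $v$. Its mean is at least $\lambda k$, so $N\ge\lambda k/2$ except with probability $e^{-\lambda k/8}$. Given $N$, the number of propagations is binomial with parameters $N$ and $p_{uv}$. For $N\ge\lambda k/2$, the estimate therefore fails with probability at most $2e^{-\varepsilon^2Np/3}\le2e^{-\lambda/6}$. A union bound over rounds and arcs gives failure probability at most $4m^2n^{-6}\le1/n$.

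For the last claim, use a budget of order $M/\log^2n$. By Lemma 1, this increases $\kappa$ by a factor $O(\log^4n)$. □

## 5. LOWER BOUND

THEOREM 2. *Fix $\eta>0$. For every graph, activity profile and choice of parameters satisfying (A1) and (A2), and every $M\ge1$,*

$$T^*(M)=\tilde\Omega\big(\kappa(M)^{1-\eta}\big).$$

*This holds even if the algorithm has free random bits, sees each cascade at once, and is charged only for the memory kept between actions.*

We first construct sources that differ on a single arc. We then show that, to notice the difference, an algorithm must *watch* that arc during some block of actions. Finally, the arcs watched during one block can be covered by a schedule not much longer than the block.

### 5.1 Hard sources

Round the larger and the smaller activity of each arc up to powers of two, $\alpha^+\le1$ and $\alpha^-$. Also give the users distinct binary labels. Assign to each arc a position where its two labels differ, together with the tail's bit in that position. These data partition $E$ into $O(\log^3n)$ classes, and within a class no user is both a tail and a head.

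It suffices to find a short schedule for each class. Fix a class $F$ and put

$$\beta=\frac{\alpha^-}{\alpha^+},\qquad q=\Big\lfloor\frac{\beta}{4p}\Big\rfloor,\qquad \pi_u=\frac{\alpha_u}{\alpha^+},\qquad \ell_0=\frac{k}{\alpha^+}.$$

By (A2), $\beta\ge8p$. Hence $q\ge2$ and $q\ge\beta/(8p)$. For an arc $(u,v)\in F$, both $\pi_u$ and $\pi_v$ are at most 1, and the smaller lies in $(\beta/2,\beta]$. Therefore

$$\pi_u\pi_v/q\le8p.\tag{2}$$

**The null source $Q$.** An action is *live* with probability $\alpha^+$. In a live action, each endpoint $u$ of an arc of $F$ acts independently with probability $\pi_u$, and if it acts it picks an independent uniform *slot* $X_u\in\{1,\dots,q\}$. In all other cases $u$ does not act and $X_u=0$. A sample $X$ consists of the live bit and these values.

A tail $u$ acts at time $3\tau X_u$, and a head $v$ at time $3\tau X_v+\tau$. These times are at most $\tau/p$. Every other user $u$ acts independently with probability $\alpha_u$, at time 0. We treat the behavior of these other users as part of the algorithm's coins.

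The activities are as prescribed. An action propagates along $(u,v)\in F$ exactly when $X_u=X_v\ne0$, so

$$p_{uv}=\frac{\pi_u\pi_v}{q(\pi_u+\pi_v-\pi_u\pi_v)}\ge\frac{\min(\pi_u,\pi_v)}{2q}\ge\frac{\beta}{4q}\ge p.$$

**The planted sources $P_e$.** For $e=(u,v)\in F$, let

$$\xi_e(X)=\mathbf 1[X_u\ne0,\ X_v\ne0]\,\big(\mathbf 1[X_u=X_v]-1/q\big),\qquad \zeta_e=6\varepsilon\,\xi_e.$$

Let $P_e$ have density $1+\zeta_e\in[0,4]$ with respect to $Q$. The function $\xi_e$ averages to zero over the slot of either endpoint. So $P_e$ is a distribution, and it leaves the law of the set of acting users unchanged. It multiplies $p_{uv}$ by $1+6\varepsilon(1-1/q)\ge1+3\varepsilon$. By (2),

$$\mathbb E_Q\,\xi_e^2\le8\alpha^+p,\qquad \mathbb E_Q\,\zeta_e^2\le288/\ell_0.\tag{3}$$

Add one *alarm* bit to a learning algorithm. It is set when an estimate for some arc of $F$ exceeds $1+\varepsilon$ times that arc's value under $Q$. Since $(1+3\varepsilon)(1-\varepsilon)>1+\varepsilon$,

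$$P_e(\text{alarm})-Q(\text{alarm})\ge1/3\qquad\text{for all }e\in F.\tag{4}$$

From now on, all expectations are under $Q$.

### 5.2 Every arc must be watched

Let $b,H\ge2$ be integers, and consider a deterministic program that reads $b^H$ samples. For $0\le d\le H$, cut the indices into consecutive *blocks* of length $b^d$, said to have level $d$. A block of positive level has $b$ children.

A *score* for arc $e$ on block $I$ is a sum

$$Y_{I,e}=\sum_{i\in I}w_i\,\zeta_e(X^i).$$

Each weight $w_i$ lies in $[0,W]$ and is determined by the start state of $I$ and the samples of $I$ that precede $i$. Here $W$ is the following constant, which depends only on $H$:

$$W=W_0W_1\cdots W_H,\qquad W_d=4^{H^d}.$$

Given a score, we say that a start state $s$ of $I$ *watches* $e$ if

$$\mathbb E\big[(\mathbb E_IY_{I,e})^2\ \big|\ I\text{ starts in }s\big]>b^{-4}.$$

In words, a run from $s$ ends the block with noticeable information about the score.

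LEMMA 2. *For every such program and every $e\in F$, there are scores for which*

$$P_e(\text{alarm})-Q(\text{alarm})\le\frac{8W}{b}+W\sum_IQ(\text{the start state of }I\text{ watches }e).$$

PROOF. We drop $e$ from the notation. Let $\Lambda_I=\prod_{i\in I}(1+\zeta(X^i))$. Level by level, we define the score $Y_I$ and two functions $g_I\le f_I$ of the boundary states of $I$. They will be lower bounds on the likelihood ratio $\mathbb E_I\Lambda_I$.

Once $Y_I$ and $f_I$ are defined, let $\chi_I=0$ if the start state of $I$ watches $e$, and $\chi_I=1$ otherwise. Put $g_I=\chi_If_I$. Call $I$ *heavy* if $g_I>1+1/b$.

For $I=\{i\}$, set $Y_I=\zeta(X^i)$ and $f_I=1+\mathbb E_IY_I$. For a block $I$ with children $J_1,\dots,J_b$, set $\Pi_0=1$ and

$$\Pi_j=g_{J_1}\cdots g_{J_j}\cdot\mathbf 1[\text{fewer than }H\text{ of }J_1,\dots,J_j\text{ are heavy}],$$

$$f_I=\mathbb E_I\Pi_b,\qquad Y_I=\sum_{j=1}^b\Pi_{j-1}\,\chi_{J_j}Y_{J_j}.$$

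*Step 1: size.* We claim that at level $d$,

$$0\le g_I\le f_I\le\min(W_d,\ \mathbb E_I\Lambda_I).\tag{5}$$

This is clear at level 0. At level $d\ge1$, induction gives

$$\Pi_j\le(1+1/b)^b\,W_{d-1}^{H-1}\le W_d.$$

Also $\Pi_b\le\prod_j\mathbb E_{J_j}\Lambda_{J_j}$. By Fact 3, this product is the expectation of $\Lambda_I$ given all the children's boundary states. Applying $\mathbb E_I$ proves (5).

Each weight in $Y_I$ is a product of indicators and at most one $\Pi$ per level, all determined before the corresponding sample is read. So $Y_I$ is a score. Moreover, (5) shows that $f_I$ and $g_I$ have mean at most 1 given any start state.

*Step 2: linearization.* We claim that

$$g_I\le1+\chi_I\,\mathbb E_IY_I.\tag{6}$$

This is clear at level 0. At higher levels, induction gives

$$\Pi_j\le\Pi_{j-1}g_{J_j}\le\Pi_{j-1}+\Pi_{j-1}\chi_{J_j}\mathbb E_{J_j}Y_{J_j}.$$

Sum over $j$. By Fact 3, the last terms add up to the expectation of $Y_I$ given all the children's boundary states. Applying $\mathbb E_I$ yields $f_I\le1+\mathbb E_IY_I$, which implies (6).

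By (6), a heavy block has $\chi_I=1$ and $\mathbb E_IY_I>1/b$. By Markov's inequality, a block is thus heavy with probability at most $b^{-2}$, whatever happened before it. So a block has $H$ or more heavy children with probability at most $\binom bHb^{-2H}\le b^{-H}$.

*Step 3: lost mass.* Let $\delta_I=1-\mathbb Eg_I$ and $\omega_I=Q(\chi_I=0)$. Step 1 gives $\delta_I\le\omega_I+1-\mathbb Ef_I$. At level 0 we have $\mathbb Ef_I=1$. At level $d\ge1$,

$$1-\mathbb Ef_I=\sum_j\mathbb E\big[\Pi_{j-1}(1-g_{J_j})\big]+\mathbb E\sum_j\big(\Pi_{j-1}g_{J_j}-\Pi_j\big).$$

In the first sum, condition on the samples before $J_j$. The conditional mean of $1-g_{J_j}$ is nonnegative, and $\Pi_{j-1}\le W_d$. So the $j$th term is at most $W_d\delta_{J_j}$.

In the second sum, only the term of the $H$th heavy child can be nonzero. That term is at most $(1+1/b)^bW_{d-1}^H\le3W_d$. Hence

$$\delta_I\le\omega_I+W_d\sum_j\delta_{J_j}+3W_d\,b^{-H}.$$

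There are at most $2b^{H-1}$ blocks of positive level. Unrolling the recursion gives, for the root block,

$$\delta\le W\sum_I\omega_I+6W/b.$$

*Step 4: conclusion.* Let $g$ be the root's function. By (5), the likelihood ratio of the final state is at least $g$. Therefore

$$Q(\text{no alarm})-P_e(\text{no alarm})\le\mathbb E(1-g)_+=\delta+\mathbb E(g-1)_+\le\delta+\frac1b+\frac W{b^2}.$$

The last two terms add up to at most $2W/b$. □

### 5.3 Watched arcs have a short schedule

Call a set $D\subseteq F$ *$\ell$-thin* if the users can be ordered so that each $v$ is joined by at most $\lceil\ell\alpha_v\rceil$ arcs of $D$ to earlier users. Directions are ignored here. The allowance is about the number of actions that $v$ performs in a block of length $\ell$, so recording $v$ costs as much as counting on those arcs.

The next lemma shows that no other encoding does much better on a thin set. Its proof is in the Appendix.

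LEMMA 3. *Let $H$ be constant and $\ell\le n^{O(1)}$. Let $X^1,\dots,X^\ell$ be independent samples from $Q$, and let $S$ be a function of them with at most $2^{M+1}$ values. Let $Y_e=\sum_iw_{e,i}\zeta_e(X^i)$, where $w_{e,i}\in[0,W]$ depends only on $X^1,\dots,X^{i-1}$. Then every fixed $\ell$-thin set $D$ satisfies*

$$\sum_{e\in D}\mathbb E\big[\mathbb E[Y_e\mid S]^2\big]=\tilde O\big(M(1+\ell/\ell_0)\big).$$

LEMMA 4. *Let $H$ be constant. In a program with $M+1$ bits of memory, fix a block of length $\ell\le n^{O(1)}$ and one of its start states. The set $D$ of arcs watched by this state is covered by a schedule with budget $M$ and length $\tilde O(b^{20}\ell)$.*

PROOF. Assume that $D$ is nonempty, and put $x=\ell/\ell_0$. Condition on the start state. The terms of a score are orthogonal, so (3) gives $b^{-4}<\mathbb EY_e^2\le288W^2x$ for $e\in D$. Thus

$$1/x=O(b^4).\tag{7}$$

Apply Lemma 3 with $S$ the end state. Each watched arc contributes more than $b^{-4}$. Using (7), every $\ell$-thin subset of $D$ has size at most

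$$h=\tilde O\big(b^4(1+x)M\big)=\tilde O(b^8xM).$$

Write $r_v=\lceil\ell\alpha_v\rceil$. Repeatedly delete a user $v$ that meets at most $r_v$ remaining arcs of $D$, together with those arcs. Let $C$ be the set of deleted arcs and $R$ the set of surviving users. Order the survivors first, and then the other users in reverse order of deletion. This shows that $C$ is $\ell$-thin, so $|C|\le h$.

Each $v\in R$ meets more than $r_v$ surviving arcs. Let it choose $r_v$ of them. Order $R$ at random, and keep a chosen arc if its other end precedes the user who chose it. No arc is kept by both of its ends. The kept set is $\ell$-thin and has expected size $\frac12\sum_{v\in R}r_v$. Hence $\ell\alpha(R)\le2h$.

Let $\ell_1=\lceil2\ell_0\rceil\le3\ell_0$. Every arc of $F$ is $\ell_1$-ripe, and

$$\ell_1\alpha(R)\le6h/x=\tilde O(b^8M).$$

By Lemma 1, $D$ is covered by $\tilde O(b^8x+b^{16})$ rounds of length $\ell_1$. By (7), their total length is $\tilde O(b^{20}\ell)$. □

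### 5.4 From an algorithm to a schedule

PROOF (of Theorem 2). Suppose that an $M$-bit algorithm learns in $T$ actions. We may assume $T\le\kappa(M)\le n^{O(1)}$. Take

$$H=\max(2,\lceil20/\eta\rceil),\qquad b=\max(48W,\lceil T^{1/H}\rceil).$$

Then $T\le b^H=O(T)$ and $b^{20}=O(T^\eta)$.

Fix a class $F$ and add the alarm bit. Pad the run to $b^H$ actions, ignoring those after the $T$th. Each value of the coins gives a deterministic program. Apply Lemma 2 to each program and average over the coins. By (4), every $e\in F$ satisfies

$$\sum_I\Pr[\text{the start state of }I\text{ watches }e]\ge\frac1{6W},$$

where the probability is over the coins and $Q$.

Independently for each block, draw $\lceil6W\ln(2m)\rceil$ independent pairs, each consisting of the coins and a start state of that block. A given arc is watched in none of the draws with probability at most $1/(2m)$. So there is an outcome in which every arc of $F$ is watched.

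Replace each draw by the schedule of Lemma 4. The lengths of all blocks add up to $(H+1)b^H=O(T)$. Thus $F$ is covered by a schedule of length $\tilde O(b^{20}T)=\tilde O(T^{1+\eta})$.

Concatenating the schedules of the $O(\log^3n)$ classes gives $\kappa(M)=\tilde O(T^{1+\eta})$. Since $1/(1+\eta)\ge1-\eta$, the theorem follows. The argument used only the number of states between actions, so it applies to the stronger algorithms in the statement. □

## 6. SPARSE GRAPHS AND ZIPFIAN ACTIVITY

Theorems 1 and 2 reduce the learning question to a covering question. We solve it for sparse graphs, and for dense graphs under the activity law used by the sublinear-space algorithm of [9].

THEOREM 3. *Assume (A1) and (A2).*

- *Suppose that all activities equal $\alpha$, and that every subgraph of $G$ has a user with at most $k$ neighbors. Then*
$$\kappa(M)=\Theta\Big(\frac k\alpha\Big(1+\frac mM\Big)\Big).$$
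- *Suppose that the $i$th user has activity $\alpha_i=\alpha_1i^{-z}$, for a constant $z\ge0$ with $2^{-z}\ge16p$. Suppose also that $G$ contains every arc allowed by (A2). Then*
$$\kappa(M)=\Theta\Big(\frac k{\alpha_n}\Big(1+\frac{n^2}{M+M^2/k^2}\Big)\Big).$$

PROOF. In the first case, $\lceil m/M\rceil$ rounds of counters, each of length $\lceil k/\alpha\rceil$, cover $E$. Conversely, a round that covers any arc has length at least $k/\alpha$, so it records at most $M/k$ users. These users span at most $2M$ arcs. The round therefore covers at most $3M$ arcs.

In the second case, consider the arcs whose larger activity lies in $(a/2,a]$, where $a$ is a power of two. They are $\ell$-ripe for $\ell=\lceil2k/a\rceil$, and the set $R$ of their endpoints has $\ell\alpha(R)\le3kn$. Apply Lemma 1, either counting all these arcs or recording all of $R$. The better choice uses

$$O\big(1+\min(n^2/M,\ k^2n^2/M^2)\big)$$

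rounds. Summing their lengths over the powers of two $a\ge\alpha_n$ gives the upper bound.

For the lower bound, the users of rank at least $n/2$ have activities in $[\alpha_n,2^z\alpha_n]$, so they span $\Omega(n^2)$ arcs. A round covering one of these arcs has length at least $k/(2^z\alpha_n)$. It thus records at most $2^zM/k$ of these users and covers $O(M+M^2/k^2)$ of these arcs. □

In the second case, suppose that $k<n$. Counters are then nearly optimal below $M=k^2=1/(\varepsilon^4p^2)$, and sketches are nearly optimal above it. This crossover depends on neither the number of users nor the skew.

## 7. CONCLUSION AND FUTURE WORK

For independent actions with known activity rates, under (A1) and (A2), a covering problem on the social graph determines how long a one-pass learner must listen. The answer is tight up to polylogarithmic factors and a factor $\kappa^\eta$, for any fixed $\eta>0$. Within that margin, the two data structures of STRIP, moved according to a fixed schedule, match every other algorithm.

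We have not shown that the factor $\kappa^\eta$ can be made polylogarithmic. Nor do we give an efficient way to find a near-optimal schedule for a general graph, a task related to finding small dense subgraphs. Unknown activity rates, many actions in progress at once, and several passes over the same stream are also left open.

## 8. REFERENCES

[1] B. Abrahao, F. Chierichetti, R. Kleinberg, and A. Panconesi. Trace complexity of network inference. In *KDD'13*.

[2] B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, 18(5):1848–1869, 2008.

[3] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC'16*.

[4] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS'20*.

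[5] Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. In *COLT'18*. arXiv:1803.01420.

[6] S. Garg, J. Hastings, C. Pabbaraju, and V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.

[7] S. Garg, R. Raz, and A. Tal. Extractor-based time-space lower bounds for learning. In *STOC'18*.

[8] A. Goyal, F. Bonchi, and L. V. S. Lakshmanan. Learning influence probabilities in social networks. In *WSDM'10*.

[9] K. Kutzkov, A. Bifet, F. Bonchi, and A. Gionis. STRIP: Stream learning of influence probabilities. In *KDD'13*.

[10] S. Lovett and J. Zhang. Streaming lower bounds and asymmetric set-disjointness. In *FOCS'23*. arXiv:2301.05658.

[11] P. Netrapalli and S. Sanghavi. Finding the graph of epidemic cascades. arXiv:1202.1779, 2012.

[12] R. Raz. A time-space lower bound for a large class of learning problems. In *FOCS'17*.

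[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *NIPS'14*.

[14] J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16:262–270, 2011.

[15] Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.

## 9. APPENDIX

PROOF (of Lemma 3). Put $\nu=1+\ell\alpha^+p$ and $Z_e=\sum_iw_{e,i}\xi_e(X^i)$. We have $Y_e=6\varepsilon Z_e$ and $\varepsilon^2\nu\le1+\ell/\ell_0$. So it suffices to prove that the vector $Z=(Z_e)_{e\in D}$ satisfies

$$\mathbb E\,\big|\mathbb E[Z\mid S]\big|^2=\tilde O(M\nu).$$

Fix an order of the users that shows $D$ to be $\ell$-thin. Let $N_v$ be the set of arcs of $D$ joining $v$ to earlier users. These sets partition $D$. Distinct arcs of $N_v$ have distinct other ends, because no user is both a tail and a head.

Reveal the samples one at a time. Within a sample, reveal the live bit first and then the users in order. The vector

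$$\Delta_{v,i}=\big(w_{e,i}\,\xi_e(X^i)\big)_{e\in N_v}$$

is a martingale difference at the step that reveals $X_v^i$. Define

$$A_{v,i}=\Delta_{v,i}\Delta_{v,i}^{\top}+\mathbb E\big[\Delta_{v,i}\Delta_{v,i}^{\top}\ \big|\ \text{all that is revealed before }X_v^i\big],$$

$$\Gamma=\max_v\Big\|\sum_iA_{v,i}\Big\|.$$

*Bounding $\Gamma$.* For distinct $e,e'\in N_v$, averaging over the other end of $e$ gives $\mathbb E\,\xi_e\xi_{e'}=0$. Hence $\mathbb E[A_{v,i}\mid X^1,\dots,X^{i-1}]$ is diagonal, and by (3) its entries are at most $16W^2\alpha^+p$. The sum of these matrices over $i$ has norm at most $16W^2\nu$.

For each slot, count the earlier neighbors of $v$ in $D$ that pick it in sample $i$. Let $L_{v,i}$ be the largest of these $q$ counts. Whatever the value of $X_v^i$,

$$|\Delta_{v,i}|^2\le W^2\big(L_{v,i}+qL_{v,i}/q^2\big)\le2W^2L_{v,i}.$$

Thus $\|A_{v,i}\|\le4W^2L_{v,i}$.

In a live action, each count is a sum of at most $\ell\alpha^+\pi_v+1$ independent Bernoulli variables. By (2), each has mean $\pi_u/q\le\min(1,8p/\pi_v)$. So the count has mean at most $8\nu$. By the Chernoff bound, it exceeds $16\nu+y$ with probability at most $e^{-y}$. In an action that is not live, all counts are zero.

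Replace $A_{v,i}$ by zero whenever $L_{v,i}>16\nu+y$. This can only decrease its conditional mean in the semidefinite order. Apply Fact 1 to the truncated matrices, with $\mu=16W^2\nu$ and $\rho=4W^2(16\nu+y)$. For $y\ge1$, we obtain $\Gamma=O(\nu y^2)$ except with probability $(n\ell q+n^2)e^{-y}$.

We always have $\Gamma\le4W^2n\ell\le n^{O(1)}$. Taking $y$ to be a sufficiently large multiple of $\ln n$ therefore gives

$$(\mathbb E\,\Gamma^2)^{1/2}=O(\nu\log^2n).\tag{8}$$

*Bounding what $S$ reveals.* Fix $\theta\in\mathbb R^D$, and let $\theta_v$ be its restriction to $N_v$. Apply Fact 2 to the differences $\langle\theta_v,\Delta_{v,i}\rangle$. Their sum is $\langle\theta,Z\rangle$. Their squares and conditional variances add up to $\sum_{v,i}\theta_v^{\top}A_{v,i}\theta_v\le\Gamma|\theta|^2$. Hence

$$\mathbb E\exp\big(\langle\theta,Z\rangle-\Gamma|\theta|^2/2\big)\le1.$$

For a value $s$ of positive probability, let $\iota(s)=\ln(1/\Pr[S=s])$. Restricting the expectation to $\{S=s\}$ and applying Jensen's inequality gives

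$$\big\langle\theta,\mathbb E[Z\mid S=s]\big\rangle-\tfrac12|\theta|^2\,\mathbb E[\Gamma\mid S=s]\le\iota(s).$$

This holds for every $\theta$. Maximizing over $\theta$ yields

$$\big|\mathbb E[Z\mid S=s]\big|^2\le2\,\iota(s)\,\mathbb E[\Gamma\mid S=s].$$

Since $S$ has at most $2^{M+1}$ values, $\Pr[\iota(S)>(M+1)\ln2+y]\le e^{-y}$ for all $y>0$. So $\mathbb E\,\iota(S)^2=O(M^2)$. By the Cauchy–Schwarz inequality and (8),

$$\mathbb E\,\big|\mathbb E[Z\mid S]\big|^2\le2\,\mathbb E[\iota(S)\,\Gamma]=O(M\nu\log^2n).\qquad\square$$
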